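# Passive learning and the value of experimentation in normal bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian myopic agent always takes the action with the largest posterior mean reward, and so never experiments on purpose. We ask how small the agent's regret over $N$ periods can be made by the choice of prior, when rewards are normal with unit variance and the prior may depend on $N$. With two arms, one sequence of priors attains the Lai–Robbins lower bound at every parameter value. When the means are drawn from a density on the unit cube that is bounded and bounded away from zero, another sequence gives Bayes regret of the optimal order $(\log N)^2$ for two arms, and at most a power of $\log N$ for any fixed number of arms. These priors make the arms dependent, and we show that they must. Over all priors with independent arms, the smallest Bayes regret lies between constant multiples of $N^{1/4}$ and $N^{1/3}$.

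*JEL classification:* C11; C44; D83

*Keywords:* Multi-armed bandits; Myopic rules; Passive learning; Misspecified priors; Incomplete learning

## 1. Introduction

An agent who learns about an action only by taking it is usually advised to give up some current reward in exchange for information. Consider $k\ge2$ arms, where arm $j$ yields independent $N(\theta_j,1)$ rewards and $\theta=(\theta_1,\dots,\theta_k)$ is unknown. Let $\Delta_j=\max_i\theta_i-\theta_j$, and let $n_j(t)$ be the number of pulls of arm $j$ in the first $t$ stages. The regret of a rule at horizon $N$, and its Bayes regret, are

$$r_N(\theta)=\sum_{j=1}^k\Delta_j\,\mathrm E_\theta n_j(N),\qquad \mathcal R_N=\int r_N(\theta)\,d\Pi(\theta).\tag{1}$$

Throughout, $\Pi$ has a density on $[0,1]^k$ that lies between two positive constants. Lai and Robbins (1985) showed that rules with logarithmic regret at every $\theta$ satisfy

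$$r_N(\theta)\ge(2+o(1))\log N\sum_{j:\Delta_j>0}\Delta_j^{-1}.\tag{2}$$

Lai (1987) showed that the minimum of $\mathcal R_N$ over all rules is of order $(\log N)^2$. Both benchmarks are attained by upper confidence bound rules, which deliberately sample apparently inferior arms.

The Bayesian myopic rule $\mathrm{BM}(Q)$ never does so. It starts from a prior $Q$ on $\mathbb R^k$ and always pulls the arm with the largest posterior mean. It also describes a sequence of short-lived agents who share the prior $Q$ and observe all earlier rewards. Such learning is known to be incomplete; see Rothschild (1974), Brezzi and Lai (2000) and, for dependent priors, Banihashem et al. (2023).

Brezzi and Lai (2002, Section 3) measured the value of experimentation by the gap between myopic and upper confidence bound rules. Their Bernoulli simulations contain two myopic rules, one based on sample means and one on a uniform prior. At $N=3000$ these have Bayes regrets 78.11 and 35.49, against 9.74 for the upper confidence bound rule. A change of prior thus closes more than half of the gap. This raises the question of how much of the gap the best prior would close. To study it we keep $\Pi$ as the standard of evaluation and let $Q$ vary freely, allowing it to depend on $N$ as Lai's confidence bounds do.

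Section 2 constructs a family of priors, and Section 3 shows that they reduce the myopic rule's Bayes regret from order $N$ to a power of $\log N$. For two arms, one such prior attains the optimal order $(\log N)^2$, and another attains (2) at every $\theta$. Section 4 shows that no prior with independent arms, however optimistic or irregular, has Bayes regret of smaller order than $N^{1/4}$. Section 5 lists what remains open. The proofs are in the Appendix.

Earlier positive results for myopic rules rest on features of the environment. Examples are the two-point parameter set of Feldman (1962), diverse covariates (Bastani et al., 2021) and a large number of arms (Bayati et al., 2020); see also Zhou et al. (2026) on greedy rules over finite horizons. Other remedies alter the agent's problem, through a time-varying bias in estimation (Kumar and Becker, 1982), payments (Frazier et al., 2014) or withheld information (Kremer et al., 2014). Our agent has the correct likelihood, sees all the data and uses Bayes' rule. Only the prior is chosen. Nyarko (1991) showed that mistaken beliefs can make a Bayesian's actions cycle, and here a related effect is put to use.

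## 2. Myopic rules and the choice of prior

All priors have finite means, and $\mathrm{BM}(Q)$ breaks ties in favor of the arm with the smallest label. We write $L=\log N$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend at most on $k$ and $\Pi$, unless stated otherwise.

No single prior can attain (2) at every $\theta$, by a martingale argument of the kind used by Banihashem et al. (2023). Suppose that arm $i$ is pulled first, and let $j\ne i$. The posterior mean of $\theta_i-\theta_j$ is a uniformly integrable martingale under $Q$. By optional stopping, arm $j$ is never preferred to arm $i$ with positive probability. The chance that arm $j$ is never pulled does not depend on $\theta_j$, so the regret is linear at some $\theta$ with large $\theta_j$. We therefore consider sequences of priors $Q_N$.

### 2.1. Comparing two groups of arms

Let $A$ and $B$ be disjoint groups of arms, with $n_A,n_B$ pulls and total rewards $S_A,S_B$. When $t=n_A+n_B\ge1$, put

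$$x=\frac{S_A+S_B}{t},\qquad \nu=\frac{n_An_B}{t},\qquad \zeta=\frac{S_A-n_Ax}{\sqrt{1+\nu}}.$$

Here $x$ is the pooled mean. If both groups have been sampled, then $S_A-n_Ax=\nu(S_A/n_A-S_B/n_B)$. Hence $\zeta^2/2$ is essentially the generalized likelihood ratio statistic for equality of two means.

Let $f(y)=\sum_l\alpha_l\cos(\omega_ly)$ be a finite sum with positive coefficients and frequencies. The *comparison* based on $f$ selects $A$ when $t=0$. Thereafter it selects $A$ or $B$ according as the score

$$h=f_t(x)+\frac{\zeta e^{\zeta^2/2}}{1+\nu},\qquad f_t(x)=\sum_l\alpha_le^{-\omega_l^2/(2t)}\cos(\omega_lx),\tag{3}$$

is positive or not.

Up to a positive factor, (3) is a limit of differences of posterior means. The second term comes from an ordinary normal prior on the difference between the groups. The first comes from a belief that the groups are almost identical, with the sign of their small difference given by $f$ at their common mean. As data accumulate, higher frequencies of $f$ are resolved, and the agent's opinion about that sign keeps changing. The changes stop mattering once $|\zeta|$ is large.

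This imitates the block experimentation rule of Brezzi and Lai (2002), which alternates between arms until a likelihood ratio test separates them. The difference is that the alternation now comes from Bayesian updating alone.

### 2.2. Extension to general $k$

Place the arms at the leaves of a binary tree. At each internal node, use a comparison between the two groups below it, based on their own data only. The *tree rule* follows the selections from the root to a leaf and pulls that arm.

**Lemma 1.** *Let a tree rule, a horizon $N$, a compact set $\Theta\subset\mathbb R^k$ and a number $\alpha>0$ be given. There is a prior $Q$, with finite means and a smooth positive density, with the following property. For every $\theta\in\Theta$, with $\mathrm P_\theta$-probability at least $1-\alpha$, the rule $\mathrm{BM}(Q)$ makes the same first $N$ choices as the tree rule, and each choice is the unique maximizer of the posterior mean.*

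### 2.3. Choice of the frequencies

For $120\le K\le N$ and real $t\ge1$, set

$$\omega_l=3^l\pi,\qquad l(t)=\min\{l\ge0:\omega_l^2\ge Kt/12\},\qquad f(y)=\sum_{l=0}^{l(N)+1}e^{K(L+l)}\cos(\omega_ly).\tag{4}$$

Then $Kt/12\le\omega_{l(t)}^2<3Kt/4$. The grids $Z_t=2\cdot3^{-l(t)}\mathbb Z$ increase with $t$. The spacing of $Z_t$ lies between $(Kt)^{-1/2}$ and $22(Kt)^{-1/2}$.

**Lemma 2.** *Let $N$ be large and $1\le t\le N$. The comparison based on (4) selects $A$ in each of the following cases:*

(a) $\zeta\ge3\sqrt{KL}$;

(b) *$\zeta\ge-\sqrt{KL}$, and $x$ is within $(9Kt)^{-1/2}$ of $Z_t$.*

*The same holds for $B$, with $-\zeta$ and $Z_t+1$ in place of $\zeta$ and $Z_t$.*

Suppose that $A$ is the better group. A point of $Z_t$ below its mean then acts as a permanent barrier: whenever the pooled mean falls to it, $A$ is selected and pushes the pooled mean back up. Noise therefore lifts $x$ above the mean of $B$, and the barriers keep it there. This forces a positive fraction of the pulls onto $A$ until case (a) takes over.

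## 3. Efficient learning without experimentation

For two arms, write $\Delta=|\theta_1-\theta_2|$.

**Theorem 1.** *Let $k=2$. In each of the following statements the priors have smooth positive densities and do not depend on $\Pi$.*

(i) *There are priors $Q_N$ such that $\mathrm{BM}(Q_N)$ satisfies*

$$r_N(\theta)\le C\,\frac{\log N}{\Delta}\qquad\text{for all }N\ge2\text{ and all }\theta\in[0,1]^2\text{ with }\Delta>0.$$

*Consequently $\mathcal R_N\le C(\log N)^2$, which is the order of the minimal Bayes regret over all rules.*

(ii) *There are priors $Q_N'$ such that $\mathrm{BM}(Q'_N)$ satisfies*

$$r_N(\theta)\le(2+o(1))\frac{\log N}{\Delta}\qquad\text{as }N\to\infty,$$

*at every fixed $\theta\in\mathbb R^2$ with $\Delta>0$.*

With more arms, the pulls within a group disturb the pooled mean used by the comparisons above it. We overcome this by increasing $K$ toward the root of the tree.

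**Theorem 2.** *Let $k\ge2$ and $H=\lceil\log_2k\rceil$. There are priors $Q_N$ with smooth positive densities such that, for all $N\ge2$ and $\theta\in[0,1]^k$, the rule $\mathrm{BM}(Q_N)$ satisfies*

$$r_N(\theta)\le C(\log N)^{H+1}\sum_{j:\Delta_j>0}\Delta_j^{-1},\qquad \mathcal R_N\le C(\log N)^{H+2}.$$

## 4. Priors with independent arms

### 4.1. The limits of optimism

The usual way to encourage a myopic agent to try every arm is to make the prior optimistic.

*Example 1.* Give the arms independent $N(b+1,1)$ priors, with $b\ge1$. Fix $\theta\in[0,1]^k$ and an inferior arm $j$, and put $\lambda=\theta_j+\Delta_j/2$. An arm with total reward $S_n$ from $n$ pulls has posterior mean below $\lambda$ exactly when $n\lambda-S_n>b+1-\lambda$.

For a best arm, this ever happens with probability at most $e^{-b\Delta_j}$. For arm $j$, Wald's identity and the bounded mean overshoot of a normal random walk show that it happens after at most $(2b+C)/\Delta_j$ pulls on average. Hence

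$$\Delta_j\mathrm E_\theta n_j(N)\le2b+C+N\Delta_je^{-b\Delta_j}.$$

It follows that $\mathcal R_N\le C(b+N/b^2)$, which is $O(N^{1/3})$ for $b=N^{1/3}$.

The next theorem shows that a power of $N$ is unavoidable. It assumes no smoothness, shape or support condition on the marginal priors, which may differ between arms and depend on both $N$ and $\Pi$.

**Theorem 3.** *Let $k\ge2$. For all large $N$,*

$$cN^{1/4}\le\inf_Q\mathcal R_N(\mathrm{BM}(Q))\le CN^{1/3},$$

*where the infimum is over all product priors $Q=Q_1\times\dots\times Q_k$ with finite means.*

The proof studies the curves along which one arm's posterior mean is constant. If the Bayes regret is at most of order $R$, clearly inferior arms must be abandoned within about $R$ pulls. This limits how steeply the prior can favor large means. It follows that somewhere in the parameter space the agent cannot reliably rank means that differ by $1/R$, and these errors cost about $N/R^3$.

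### 4.2. Discounted problems

Let $\tilde r_\beta(\theta)$ be the regret with discount factor $\beta$. For any rule and any $N$,

$$\beta^Nr_N(\theta)\le\tilde r_\beta(\theta)\le r_N(\theta)+\beta^N(1-\beta)^{-1}\max_j\Delta_j.$$

Take $N=\lfloor(1-\beta)^{-1}\rfloor$ on the left and $N=\lceil2(1-\beta)^{-1}|\log(1-\beta)|\rceil$ on the right. As $\beta\to1$, Theorems 1–3 then hold for discounted regret, with $(1-\beta)^{-1}$ in place of $N$.

## 5. Conclusion

The large advantage of active over passive learning in normal bandits depends on the beliefs with which the passive learner starts. With independent arms, the Bayes regret of a myopic agent grows at least like $N^{1/4}$. With suitable dependence and a prior tuned to the horizon, it is at most a power of $\log N$. For two arms, a myopic agent can even be asymptotically efficient at every parameter value. Our priors show what passive learning can achieve, and are not proposed as practical substitutes for index rules.

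Several questions remain open. We have not found the exact exponent in Theorem 3, or the best constant in Theorem 1(i). We do not know whether the order $(\log N)^2$ is attainable for $k\ge3$. The proofs also use the normal likelihood, and other reward distributions are not treated.

## Appendix

Let $\mathcal L(\theta)=\exp\sum_j(\theta_jS_j-n_j\theta_j^2/2)$ be the likelihood, where $S_j$ is the total reward of arm $j$. All rules are run on a common array of rewards. We often use the following bound for a standard normal random walk $W_n$ and $a>0$:

$$\mathrm P\{W_n\le-an\text{ for some }n\ge T\}\le e^{-a^2T/2}.\tag{A.1}$$

**Proof of Lemma 1.** Consider one node. Let $\mathcal L(u,v)$ be the likelihood when the arms of $A$ have mean $u$, those of $B$ have mean $v$, and all others have mean 0. For $t\ge1$, put $I=\int\mathcal L(y,y)\,dy$. Completing the square gives

$$\int f(y)\mathcal L(y,y)\,dy=If_t(x),\qquad \int\mathcal L(y+s,y)\,dy=Ie^{s(S_A-n_Ax)-\nu s^2/2}.\tag{A.2}$$

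Let $\varphi$ be the standard normal density, and let $f^\pm$ be the positive and negative parts of $f$. Define a finite measure $\mu_G$ on the $(u,v)$-plane as the sum of:

- the image of $\varphi(s)\,ds\,dy$ on $\{|y|\le G\}$ under $(s,y)\mapsto(y+s,y)$;
- the images of $Gf^\pm(y)\,dy$ on $\{|y|\le G\}$ under $y\mapsto(y\pm1/G,y)$;
- an atom of mass $G$ at $(G+1,G)$.

For $t\ge1$, (A.2) and dominated convergence give $\int(u-v)\mathcal L\,d\mu_G\to Ih$ as $G\to\infty$. For $t=0$ the integral is $G+\int_{-G}^Gf$, which is positive for large $G$.

For each of the finitely many sequences of at most $N$ arms, every score with $t\ge1$ is an analytic function of the rewards that is not identically zero. All these scores are therefore nonzero almost surely. With probability tending to 1 as $G\to\infty$, the integrals $\int(u-v)\mathcal L\,d\mu_G$ are then all nonzero and have the signs prescribed by the comparisons.

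Fix a large $G$. Regard the measure at node $g$ as a measure $\mu^g$ on $\mathbb R^k$, and let $Q$ be proportional to $\sum_g\varepsilon^{\operatorname{depth}(g)}\mu^g$. Suppose that arms $i\in A$ and $j\in B$ separate at $g$. Every node other than $g$ and its descendants gives them equal means. Hence the difference of their posterior means is a positive multiple of

$$\int(u-v)\mathcal L\,d\mu^g+O(\varepsilon).$$

For small $\varepsilon$, the arm chosen by the tree rule thus has strictly the largest posterior mean.

For fixed data $\mathcal L$ is bounded and continuous. The strict inequalities therefore persist when $Q$ is convolved with a normal distribution of small enough variance. Choosing $G$, $\varepsilon$ and this variance in turn, we make the exceptional set of reward arrays arbitrarily small under $\mathrm P_0$. It is then uniformly small on $\Theta$, because the likelihood ratios $d\mathrm P_\theta/d\mathrm P_0$ of the finite array are bounded in $L^2$ for $\theta\in\Theta$. ∎

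**Proof of Lemma 2.** Put $c_l=\exp\{Kl-\omega_l^2/(2t)\}$. The ratio $c_{l+1}/c_l=\exp(K-4\omega_l^2/t)$ is at least $e^{2K/3}$ for $l<l(t)$ and at most $e^{-2K}$ for $l>l(t)$. So the coefficients other than $c_{l(t)}$ and $c_{l(t)+1}$ add up to less than a quarter of the sum of these two.

In case (b), both corresponding cosines exceed $\cos1>1/2$. Therefore

$$f_t(x)\ge e^{KL}c_0/4\ge e^{KL-7}>\sqrt{KL}\,e^{KL/2},$$

and $h>0$. Since $l(N)\le L$, we always have $|f_t|\le e^{3KL}$. In case (a) the second term of (3) exceeds $e^{9KL/2}/N$, so again $h>0$. The assertion for $B$ follows from $f_t(x+1)=-f_t(x)$. ∎

The choices made inside a subtree depend only on its own data. We may therefore study each node by running its subtree alone for $N$ steps. For a group $A$ run in this way, let $\theta_A$ be its largest mean. Write its total reward from $n$ pulls as $n\theta_A-D_n^A+W_n^A$. Here $D_n^A$ is the sum of $\theta_A-\theta_j$ over the arms $j$ pulled, and $W_n^A$ is a standard normal random walk.

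Suppose that $\theta_A-\theta_B=\Delta\in(0,1]$. The opposite case is symmetric, by Lemma 2. The total reward at the node is

$$tx_t=t\theta_B+\Delta n_A(t)-D_t+W_t,\tag{A.3}$$

where $D_t=D^A_{n_A(t)}+D^B_{n_B(t)}$ and $W_t$ is again a standard normal random walk.

Put $q=10^6$ and $\kappa=1/(900q^4)$. Let $\mathcal G$ be the event that, for all $n\le N$,

$$D_n^A,\ D_n^B\le\sqrt{\kappa Kn},\qquad |W_n|,\ |W_n^A|,\ |W_n^B|\le\sqrt{10Ln}.\tag{A.4}$$

The second set of inequalities fails with probability at most $6N^{-4}$.

**Lemma 3.** *There are absolute constants $K_0,c_1,C$, with $c_1K_0\ge1$, for which the following holds when $N$ is large. If the node uses (4), where $K\in[K_0,N]$ is a multiple of $q^2$, then for every integer $j\ge1$,*

$$\mathrm P\big(\mathcal G\cap\{n_B(N)>C2^jKL/\Delta^2\}\big)\le e^{-c_1Kj}.$$

*Proof.* Since $\nu\le\min(n_A,n_B)$, on $\mathcal G$ we have $S_A-n_Ax\ge\nu\Delta-\sqrt{KL\nu}$. Lemma 2 then has two consequences on $\mathcal G$. Group $A$ is selected whenever $x_t$ is within $(9Kt)^{-1/2}$ of $Z_t$, and

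$$B\text{ is selected only if }\nu\le32KL/\Delta^2.\tag{A.5}$$

Extend $W$ to a Brownian motion on $[0,\infty)$, interpolate $n_A$ and $D$ linearly, and define $x_t$ for real $t\le N$ by (A.3). On $\mathcal G$ we have $D_t\le\sqrt{2\kappa Kt}$.

Let $r=K/q^2$ and $T_i=2^iC_0K/\Delta^2$, with $C_0$ chosen below. Divide the $i$th frame $[T,2T]$, where $T=T_i$, into $r$ blocks of length $m=T/r$. Put

$$u=(KT)^{-1/2},\qquad \ell=Tu,\qquad \eta=m^{-1/2}.$$

Thus $m=q^2\ell^2$ and $ru=\eta/q$.

For a block, let $J$ be the largest number of nonoverlapping subintervals $[a,b]$ on which

$$W_b-W_a+\Delta(b-a)/2\le-\ell/15.$$

By Brownian scaling, $p=\mathrm P(J\ge1)$ depends only on $\Delta\ell$, and it tends to 0 as $\Delta\ell\to\infty$. Since $\Delta\ell\ge\sqrt{C_0}$, we can choose $C_0$ so that $p\le1/10$ and $\ell\ge15$ in every frame. The strong Markov property gives $\mathrm P(J\ge n)\le p^n$. Hence $\mathrm Ee^{wJ}\le e^{w/2}$ for $0\le w\le1$. Let $J_i$ be the sum of $J$ over the blocks of frame $i$.

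*Good frames.* Call frame $i$ good if:

1. $W_T\ge-\sqrt{rT}/q$;
2. $W$ increases by at least $2\sqrt m$ over at least $r/100$ of its blocks;
3. $\sum_{n\ge0}2^{-n/2}J_{i+n}\le4r$.

Each condition fails simultaneously at any $s$ specified frames with probability at most $e^{-crs}$. For the first condition, the sum of the $s$ variables $W_{T_i}/\sqrt{T_i}$ is centered normal with variance at most $6s$. For the second, use independence and Hoeffding's inequality, noting that a standard normal variable exceeds 2 with probability more than $0.02$. For the third, add the $s$ sums and divide by $3.5>\sum_n2^{-n/2}$. The result is a combination of independent variables $J$, with weights at most 1 and total weight at most $rs$. It exceeds $rs$ with probability at most $e^{-rs/2}$.

If none of the first $j$ frames is good, one condition fails in at least $j/3$ of them. This has probability at most $3\cdot2^je^{-crj/3}$, which is at most $e^{-c_1Kj}$ for suitable $c_1$ and large $K_0$.

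It remains to bound $n_B(N)$ on $\mathcal G$ when some frame $i<j$ is good. We may assume $2T_i\le N$, since otherwise the bound is trivial.

*The barriers.* Put $X_t=\min(x_t-\theta_B,\Delta/2)$. Consider a block of any frame $[T,2T]$, truncated at $N$, and let $d$ be the increase of $D$ over it. We claim that for $s\le t$ in the block,

$$X_s-X_t\le22u(2+J+15d/\ell).\tag{A.6}$$

Let $z\in Z_T$ with $z\le\theta_B+\Delta/2$. Suppose that during $[a,b]$ the path $x$ descends from $z$ to $z-u/5$ while staying between these values. Group $A$ is selected at every integer time in $[a,b)$, so $n_A(b)-n_A(a)\ge b-a-1$. By (A.3),

$$-\ell/5\ge b(x_b-z)-a(x_a-z)\ge\Delta(b-a)/2-1-(D_b-D_a)+W_b-W_a.$$

Thus either $D_b-D_a\ge\ell/15$, or $[a,b]$ is an interval of the kind counted by $J$. A fall of $X$ by $F$ requires at least $F/(22u)-2$ nonoverlapping descents of this type. This proves (A.6).

The total increase of $D$ over a frame is at most $2\sqrt{\kappa KT}=r\ell/15$. So the right-hand sides of (A.6) add up over frame $i$ to at most $22(\eta/q)(3+J_i/r)$.

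From now on let $T$ and $\eta$ refer to the good frame. Since $\eta$ shrinks by the factor $\sqrt2$ from one frame to the next, the third condition bounds the total of these allowances, over this and all later frames, by $320\eta/q$.

*The rise of the pooled mean.* We show that

$$X_t\ge\eta/400\qquad\text{for }2T\le t\le N.\tag{A.7}$$

This follows at once if $X\ge\eta$ at the start of some block of the good frame. Otherwise, consider a block $[s,s+m]$ of that frame over which $W$ increases by at least $2\sqrt m$. By (A.3),

$$(s+m)(x_{s+m}-x_s)\ge2\sqrt m-d-m\eta=\sqrt m-d.$$

As $2\eta\le\Delta/2$, it follows that $X$ increases by at least $\eta/(2r)-d/T$. The term $d/T$ is covered by this block's allowance in (A.6). The first condition and (A.3) give $X_T\ge-2\eta/q$. Summing over blocks, we obtain $X_t\ge\eta/200-322\eta/q$ for $2T\le t\le N$, which proves (A.7).

By (A.3), (A.4) and (A.7), we have $\Delta n_A(t)\ge t\eta/800$ once $t\ge\max(2T,CL/\eta^2)$. At such times, (A.5) allows $B$ to be selected only if $n_B=\nu t/n_A\le CKL/(\Delta\eta)$. Since $\eta=\Delta/(q\sqrt{2^iC_0})$, we conclude that $n_B(N)\le C2^jKL/\Delta^2$. ∎

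In applying Lemma 1 below we take $\Theta=[-N,N]^k$ and $\alpha=N^{-2}$. This changes each expected number of pulls by at most $1/N$. It is therefore enough to analyze tree rules, and to do so for large $N$.

**Proof of Theorem 1.** (i) Use (4) with a fixed $K$ allowed by Lemma 3. Both groups are single arms, so $D^A=D^B=0$ and $\mathrm P(\mathcal G^c)\le6N^{-4}$. Lemma 3 gives

$$\mathrm E\,n_B(N)\le6N^{-3}+\frac{CKL}{\Delta^2}\Big(2+\sum_{j\ge1}2^{j+1}e^{-j}\Big)\le\frac{CL}{\Delta^2}.$$

Integrating $\min(N\Delta,CL/\Delta)$ against $\Pi$ gives $\mathcal R_N\le CL^2$.

(ii) Fix a small $\eta>0$ and put $\varepsilon=\eta/20$. For $i=1,2$, define

$$a_1=L^{1/5},\qquad a_2=(1+\eta)L,\qquad t_i=a_i^{9/2},\qquad m_i=\lceil a_i^{3/2}\rceil,\qquad s_i=\lceil t_i/\varepsilon\rceil+1.$$

Use $f(y)=\sum_{i=1}^2e^{a_i}\cos(\omega_iy)$ with $\omega_i^2=2a_it_i$. The $i$th coefficient of $f_t$ is then $\exp\{a_i(1-t_i/t)\}$.

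Suppose that arm 1, which forms group $A$, is the better arm. In the other case only the signs of the cosines change. Let $U_n$ and $W_n$ be the independent centered partial sums of the rewards of arms 1 and 2, and extend $W$ to a Brownian motion independent of $U$. The estimates below may depend on $\eta$. They are uniform on compact sets of $\theta$ that avoid the diagonal.

Let $F_i$ be the event that:

- $|U_n|,|W_n|\le n\Delta/4$ for all $n\ge m_i$;
- $|U_n|\le m_i$ for all $n\le m_i$;
- $|W_n-W_{n'}|\le m_i$ for all integers $n,n'\le s_i$ with $|n-n'|\le m_i$.

Then $\mathrm P(F_i^c)\le e^{-cm_i}$. Put $G_i=F_i\cap\{n_1(s_i)\ge m_i\}$. We first prove that, for large $N$,

$$\mathrm P(G_i^c)\le\exp\{-(1-\eta/3)a_i\}.\tag{A.8}$$

Let $\xi=\max_{1\le n\le m_i}U_n^2/(2n)$. On $F_i\setminus G_i$, at integer times $t\in[t_i,t_i/\varepsilon]$, we have $\zeta\ge-\sqrt{2\xi}$ and

$$\omega_ix_t=\omega_i(\theta_2+W_t/t)+O(\omega_im_i/t_i).$$

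The error term is $O(a_i^{-1/4})$. The other coefficient of $f_t$ is at most 1 if $i=1$, and at most $e^{a_1}$ if $i=2$. By (3), arm 1 is therefore selected at every such time at which

$$a_i(1-t_i/t)\ge\xi+\varepsilon a_i\quad\text{and}\quad\cos\{\omega_i(\theta_2+W_t/t)\}\ge\varepsilon.$$

By time inversion, $\psi=\omega_i(\theta_2+W_t/t)$ is a Brownian motion in the time scale $s=\omega_i^2/t$, and it is independent of $\xi$. The restrictions on $t$ define the window

$$2\varepsilon a_i\le s\le2\{(1-\varepsilon)a_i-\xi\}.$$

A subinterval of fixed length $\sigma$ corresponds to a $t$-interval of length at least $\sigma t_i/(2a_i)$, which exceeds $m_i+1$ for large $N$. So on $F_i\setminus G_i$ the window contains no interval of length $\sigma$ on which $\cos\psi\ge\varepsilon$.

The components of $\{\cos<2\varepsilon\}$ have length $\pi+2\arcsin2\varepsilon$. From any starting point, Brownian motion stays in this set for time $v$ with probability at most $Ce^{-(1-3\varepsilon)v/2}$. Once outside it, the motion keeps $\cos\psi\ge\varepsilon$ for time $\sigma$ with probability tending to 1 as $\sigma\to0$.

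Choose $v$ large and then $\sigma$ small. Whatever its starting point, a stretch of length $v+1$ then lacks the required interval with probability at most $e^{-(1-4\varepsilon)(v+1)/2}$. The Markov property gives

$$\mathrm P(F_i\setminus G_i)\le C\,\mathrm E\exp\big[-(1-4\varepsilon)\{(1-2\varepsilon)a_i-\xi\}\big]\le Cm_ie^{-(1-6\varepsilon)a_i},$$

because $\mathrm Ee^{(1-4\varepsilon)\xi}\le m_i(4\varepsilon)^{-1/2}$. This proves (A.8).

Suppose that the sample mean of arm 1 exceeds that of arm 2 by at least a fixed $d>0$. The second term of (3) is then at least $\exp\{(1-o(1))\nu d^2/2\}$ as $\nu\to\infty$. Also $|f_t|\le2e^{a_1}$ for $t\le t_2$, and $|f_t|\le2e^{a_2}$ for all $t$.

On $G_i$, if $t\ge s_i$ and $n_2(t)\ge m_i$, we may take $d=\Delta/2$, and $\nu\ge m_i/2$. Since $m_i/a_i\to\infty$, it follows that

$$n_2(N)\le s_2\ \text{ on }G_2,\qquad n_2(\lceil t_2\rceil)\le s_1=o(L)\ \text{ on }G_1.$$

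In particular, on $G_1$ arm 1 has at least $t_2/2$ pulls from time $t_2$ onward.

Let $F$ be the event that $|U_n|\le n\eta\Delta/4$ for all $n\ge t_2/2$. Let $n'$ be the last integer with $|W_{n'}|>n'\eta\Delta/4$, or 0 if there is none. By (A.1), $\mathrm P(F^c)=o(1/N)$ and $\mathrm En'=O(1)$.

Put $n^*=2(1+3\eta)a_2/\Delta^2$. On $G_1\cap F$, suppose that $t\ge t_2$ and $n_2(t)>\max(n^*,n')$. Then $\nu\ge(1-o(1))n^*$, and we may take $d=(1-\eta/2)\Delta$. This gives $\nu d^2/2\ge(1+\eta)a_2$, so arm 1 is selected. Therefore, by (A.8),

$$\mathrm En_2(N)\le n^*+\mathrm En'+1+s_2\mathrm P(G_1^c)+N\mathrm P(G_2^c\cup F^c)=n^*+O(1).$$

Hence $r_N(\theta)\le2(1+3\eta)(1+\eta)L/\Delta+O(1)$. Because the estimates are locally uniform off the diagonal, letting $\eta=\eta_N\to0$ slowly enough proves (ii). ∎

**Proof of Theorem 2.** Use a tree of height $H$. At nodes of height $i$, use (4) with a multiple $K_i$ of $q^2$, where $K_i=O(L^i)$ and $c_1K_i\ge4L$.

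We choose the $K_i$ inductively so that the following holds outside an event of probability $O(N^{-4})$. For each node $g$ of height $i$, whose two groups have best means differing by $\Delta_g$,

$$\Delta_g^2\,n_B(N)\le CK_iL,\qquad D^g_n\le\sqrt{CK_iLn}\quad(n\le N).\tag{A.9}$$

Here $B$ is the inferior group, and $D^g$ refers to the group of all arms below $g$.

Leaves have $D=0$. Given (A.9) at smaller heights, choose $K_i=O(L^i)$ so large that it implies the first set of inequalities in (A.4). Lemma 3 with $j=1$ gives the first bound in (A.9), which is trivial if $\Delta_g=0$. The second follows from

$$D^g_n=\Delta_gn_B(n)+D_n\le\sqrt{n\Delta_g^2n_B(N)}+\sqrt{2\kappa K_in}.$$

Every inferior arm lies in a maximal subtree $B$ that contains no best arm. At the parent $g$ of that subtree, $\Delta_g=\Delta_j$, where $j$ is the best arm of $B$. By (A.9), the loss from all pulls in $B$ is at most

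$$\Delta_gn_B(N)+D^B_{n_B(N)}\le CL^{H+1}/\Delta_j.$$

Summing over these subtrees gives the bound on $r_N(\theta)$.

At the root, (A.9) also gives $r_N(\theta)\le C(L^{H+1}N)^{1/2}$. Under $\Pi$, the smallest positive gap is at most $d$ with probability $O(d)$. Integrating the smaller of the two bounds yields $\mathcal R_N\le CL^{H+2}$. ∎

**Proof of Theorem 3.** The upper bound is Example 1. We prove the lower bound in five steps.

*Step 1. Reduction to one arm.* Let $M(n,S)$ be the posterior mean of arm 1 after $n$ pulls with total reward $S$. It is nondecreasing in $S$. Let $S_n$ be the partial sums of the rewards of arm 1, and put

$$\tau_\lambda=\inf\{n\ge0:M(n,S_n)<\lambda\},\qquad N'=\lfloor N/2\rfloor.$$

Run arms $2,\dots,k$ alone under the myopic rule. Let $\Lambda$ be the minimum, over the first $N'$ decisions, of their largest posterior mean. Given the parameters, $\Lambda$ is independent of the rewards of arm 1.

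In the full problem these arms are pulled in the same order, and arm 1 wins ties. If $\tau_\Lambda\le N'$, arm 1 cannot have more than $\tau_\Lambda$ pulls until the others have had $N'$. The others then get at least $N'$ pulls. Conversely, they cannot complete $N'$ pulls before arm 1 has had $\tau_\Lambda$. So $n_1(N)\ge\tau_\Lambda\wedge N'$.

From now on $\theta$ denotes the mean of arm 1. Define

$$\rho(y,\lambda)=\int_0^1\Big\{(\theta-y)^+N'\,\mathrm P_\theta(\tau_\lambda\le N')+(y-\theta)^+\,\mathrm E_\theta(\tau_\lambda\wedge N')\Big\}\,d\theta,$$

and let $\rho(y)=\inf_\lambda\rho(y,\lambda)$. Taking $y=\max_{j\ge2}\theta_j$ and comparing $\Pi$ with the uniform distribution, we obtain

$$\mathcal R_N\ge c\int_{1/4}^{3/4}\rho(y)\,dy.$$

Put $\varepsilon=10^{-3}$ and $R=\lfloor c_0N^{1/4}\rfloor$, where $c_0$ is a small absolute constant. The other constants below do not depend on $c_0$. It suffices to derive a contradiction, for large $N$, from

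$$\int_{1/4}^{3/4}\rho(y)\,dy<\varepsilon R.\tag{A.10}$$

Call $(y,\lambda)$ a *good pair* if $y\in[1/4,3/4]$ and $\rho(y,\lambda)\le R$. Under (A.10), every subinterval of $[1/4,3/4]$ of length $\varepsilon$ contains the first coordinate of a good pair. Since $\tau_\lambda$ is stochastically increasing in $\theta$, a good pair satisfies, for $0<d\le1/4$,

$$\mathrm P_{y+d}(\tau_\lambda\le N')\le\frac{2R}{N'd^2},\qquad \mathrm E_{y-d}(\tau_\lambda\wedge N')\le\frac{2R}{d^2}.\tag{A.11}$$

For $d=\varepsilon$ the first bound is less than $1/2$. Hence

$$M(n,n(y+\varepsilon))\ge\lambda\qquad\text{for all integers }1\le n\le N'.\tag{A.12}$$

Call an integer $n$ *high* for the pair if $M(n,n(y-\varepsilon))<\lambda$. We claim that $[T,8RT]$ contains a high time whenever $T$ is an integer with $T\ge10^8$ and $RT\le N/10^4$.

Take $d=T^{-1/2}$. By (A.11), $\mathrm P_{y-d}(\tau_\lambda>8RT)\le1/4$. By (A.11) and the Cauchy–Schwarz inequality applied to the likelihood ratio,

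$$\mathrm P_{y-d}(\tau_\lambda\le T)\le e^2(2RT/N')^{1/2}\le1/4.$$

By (A.1), the $\mathrm P_{y-d}$-probability that $S_n<n(y-\varepsilon)$ for some $n\ge T$ is at most $1/4$. Outside these three events, $\tau_\lambda$ is a high time in $[T,8RT]$. This proves the claim.

*Step 2. Level curves.* The claim and (A.12) show that $Q_1$ is not a point mass. They also show that the level of a good pair lies in the interior of the convex hull of its support. For $\lambda$ in that interior and real $n>0$, define $\gamma(n,\lambda)$ by $M(n,\gamma(n,\lambda))=\lambda$. Let $V(n,\lambda)>0$ be the posterior variance at this point, and let $v=\partial_n\gamma$.

Differentiation of the posterior gives $\partial_SM=V$ and $\partial_nM=-\operatorname{Cov}(\theta,\theta^2)/2$. The derivative of the variance with respect to $S$ is the third central moment. It follows that

$$\partial_\lambda\gamma=1/V,\qquad \partial_\lambda V=2(v-\lambda).\tag{A.13}$$

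If $\theta,\theta'$ are independent draws from the posterior, then

$$v=\frac{\mathrm E\{(\theta-\theta')^2(\theta+\theta')/2\}}{\mathrm E(\theta-\theta')^2}.$$

This is the mean of $(\theta+\theta')/2$ in an exponential family with natural parameter $2S$. Thus $v$ is nondecreasing in $\lambda$, and the distance between two level curves is nondecreasing in $n$. The equivalent monotonicity of the posterior variance appears in Ekström et al. (2022).

For a good pair, $\gamma(n,\lambda)\le n(y+\varepsilon)$ at all integers $1\le n\le N'$, and $\gamma(n,\lambda)>n(y-\varepsilon)$ at high times. If $n$ is high and $2\le n\le N'/2$, the mean value theorem gives

$$v\ge y-3\varepsilon\ \text{ somewhere in }[\lfloor n/2\rfloor,n],\qquad v\le y+3\varepsilon\ \text{ somewhere in }[n,2n].\tag{A.14}$$

*Step 3. A good level is close to its mean.* Take three good pairs $(y_i,\lambda_i)$ with $y_{i+1}-y_i\ge3\varepsilon$. We show that

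$$\lambda_1\le y_3+4\varepsilon,\qquad \lambda_3\ge y_1-4\varepsilon.\tag{A.15}$$

Put $b_0=5/\varepsilon^2$, $T_1=10^8$, $T_{i+1}=48b_0RT_i$ and $I_i=[T_i,48RT_i]$. If $c_0$ is small, then $3RT_4\le N/10^4$. For each $i\le4$, every good pair therefore has a high time in $[3T_i,24RT_i]$, and the corresponding times in (A.14) lie in $I_i$. We use only these high times.

Write $v_i=v(\cdot,\lambda_i)$ and $g_i=\gamma(\cdot,\lambda_{i+1})-\gamma(\cdot,\lambda_i)$. At a high time $n$ of pair $i+1$ we have $g_i(n)\ge\varepsilon n$. Hence $\lambda_1<\lambda_2<\lambda_3$, and

$$g_i=\int_{\lambda_i}^{\lambda_{i+1}}\frac{du}{V(\cdot,u)}.$$

Moreover, $g_1,g_2\ge1$ on $I_2$, and $g_1,g_2\ge\varepsilon T_3$ on $I_4$. Let $\bar n\in I_2$ be a high time of pair 1. Up to time $\bar n$, both $g_i$ are at most $\bar n\le T_3/b_0$. So each $g_i$ grows by a factor of at least $5/\varepsilon$ between any time up to $\bar n$ and any time in $I_4$.

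Suppose that $\lambda_1>y_3+4\varepsilon$, and put $w(u)=\lambda_3^2-u^2$. At some time in $I_4$ we have $v_3\le y_3+3\varepsilon$. At that time (A.13) gives $-\partial_uV\ge2\varepsilon u$ on $[\lambda_1,\lambda_3]$, so $V\ge\varepsilon w$ there.

At some time in $I_2$, not later than $\bar n$, we have $v_1\ge0$, so $-\partial_uV\le2u$ on the same interval. Since $g_2\ge1$ at that time, some $u_0\in[\lambda_2,\lambda_3]$ has $V(u_0)\le\lambda_3-\lambda_2\le2w(\lambda_2)$. Therefore $V\le3w$ on $[\lambda_1,\lambda_2]$. Thus $g_1$ grows by a factor of at most $3/\varepsilon$ between the two times, a contradiction.

Suppose next that $\lambda_3<y_1-4\varepsilon$, and put $w(u)=\int_{\lambda_1}^u2(2-s)\,ds$. At some time in $I_4$ we have $v_1\ge y_1-3\varepsilon$. Then $\partial_uV\ge\varepsilon(2-u)$, and so $V\ge\varepsilon w/2$, on $[\lambda_1,\lambda_3]$.

Let $n\in I_1$ be a high time of pair 2. Then $\gamma(n,\lambda_3)\ge0$ and $\gamma(2n,\lambda_3)\le2n$, so $v_3\le2$ at some time in $[n,2n]$. At that time $\partial_uV\le2(2-u)$ on $[\lambda_1,\lambda_3]$, and $g_1\ge1$. Some $u_0\in[\lambda_1,\lambda_2]$ thus has $V(u_0)\le\lambda_2-\lambda_1\le w(\lambda_2)$, whence $V\le2w$ on $[\lambda_2,\lambda_3]$. So $g_2$ grows by a factor of at most $4/\varepsilon$, again a contradiction.

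This proves (A.15). Choosing neighboring good pairs at distances between $3\varepsilon$ and $4\varepsilon$, we conclude that

$$|\lambda-y|\le12\varepsilon\qquad\text{for every good pair with }0.3\le y\le0.7.\tag{A.16}$$

*Step 4. A level curve that rises little after time $R^2$.* Now choose four good pairs $(y_i,\lambda_i)$, with the $y_i$ within $\varepsilon$ of $0.32$, $0.45$, $0.55$ and $0.68$ respectively. Let $n_0\in I_1$ be a high time of pair 3, so that $10^8\le n_0\le CR$. By (A.12) and (A.16),

$$0.43\le M(n_0,S)\le0.57\qquad\text{for }|S-n_0/2|\le0.04n_0.$$

Let $P$ be the posterior at $(n_0,n_0/2)$. The derivative of its cumulant generating function at $s$ is $M(n_0,n_0/2+s)$. Chernoff's bound therefore gives $P([0.4,0.6])\ge1/2$.

Put $\delta=1/R$ and $p_i=P([i\delta,(i+1)\delta))$. Some cell $i_0$ meeting $[0.4,0.6]$ has $p_{i_0}\ge\delta$. Let $i\ge i_0$ maximize $p_ie^{-i}$. Then

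$$i-i_0\le\log R,\qquad p_{i+j}\le e^jp_i\quad(j\ge0).\tag{A.17}$$

Put $\lambda=(i+2)\delta$. By (A.16), $\lambda_1<\lambda<\lambda_4$.

Let $m=R^2$ and $n_*=n_0+m$. Define $z$ by

$$\gamma(n_*,\lambda)=n_0/2+m(i+z)\delta.$$

In the variable $u=\theta/\delta-i$, the posterior at this point is proportional to $dP'=e^{uz-u^2/2}\,dP$, and $\int(u-2)\,dP'=0$. Writing $z^\pm=\max(\pm z,0)$, we have

$$P'([0,1))\ge p_ie^{-z^--1/2}.$$

If $z\le-5$, (A.17) would give $\int(u-2)^+dP'\le2p_ie^{2z}<P'([0,1))$, which is impossible. Hence $z>-5$.

Put $z'=z^++5$. For $n\ge n_*$, consider the posterior at time $n$ with total reward $n_0/2+(n-n_0)(i+z')\delta$. It is proportional to $e^{(u-2)a(u)}dP'$, where

$$a(u)=\frac{n-n_0}{m}\Big(z'-\frac{u+2}2\Big)-\Big(z-\frac{u+2}2\Big).$$

For $u\le2z^++8$ we have $a(u)\ge5$. For larger $u$ we have $uz-u^2/2\le-z^--4u$. Subtracting $\int(u-2)\,dP'=0$ and using (A.17), we find

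$$\begin{aligned}\int(u-2)e^{(u-2)a(u)}dP'&\ge(1-e^{-5})P'([0,1))-\int_{u>2z^++8}u\,dP'\\&\ge p_ie^{-z^-}\Big\{(1-e^{-5})e^{-1/2}-\sum_{j\ge8}(j+1)e^{-3j}\Big\}>0.\end{aligned}$$

This posterior has mean above $\lambda$, so the level curve lies below the point considered.

Put $b=(i+z)\delta$. Since $z>-5$ and $\gamma(n_*,\lambda)\le\gamma(n_*,\lambda_4)\le0.7n_*$, we have $0\le b\le1$ for large $N$. As $z'\le z+10$ and $n_0\le Cm\delta$, there is an absolute constant $C_1$ such that

$$\gamma(n_*,\lambda)\ge n_*(b-C_1\delta),\qquad \gamma(n,\lambda)\le n(b+C_1\delta)\quad(n\ge n_*).\tag{A.18}$$

*Step 5. Means that cannot be ranked.* The probability $\mathrm P_\theta(\tau_\lambda\le N')$ is continuous in $\theta$. By (A.11) and $\lambda_1<\lambda<\lambda_4$, it is close to 1 at $y_1-\varepsilon$ and close to 0 at $y_4+\varepsilon$. It therefore equals $1/2$ at some $\theta^\circ\in[0.31,0.69]$.

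We claim that $\mathrm P_{\theta^\circ}(\tau_\lambda\le n_*)\ge c$. If $\theta^\circ\ge b+(C_1+2)\delta$, then (A.1) and (A.18) bound the probability of a first crossing after $n_*$ by $e^{-2}<1/4$, and the claim follows. Otherwise it follows from the first inequality in (A.18), because $1\le n_*\delta^2\le2$.

The Cauchy–Schwarz inequality, applied to the likelihood ratio of the first $n_*$ rewards, now gives $\mathrm P_{\theta^\circ+3\delta}(\tau_\lambda\le n_*)\ge c$ with a smaller $c$. So, for all $\theta\in[\theta^\circ,\theta^\circ+3\delta]$,

$$\mathrm P_\theta(\tau_\lambda\le N')\ge c,\qquad \mathrm P_\theta(\tau_\lambda>N')\ge1/2.$$

Let $y\in[\theta^\circ+\delta,\theta^\circ+2\delta]$, and let $\lambda'$ be any level. If $\lambda'\ge\lambda$, then $\tau_{\lambda'}\le\tau_\lambda$, and the first term of $\rho(y,\lambda')$ is at least $cN\delta^2$. If $\lambda'<\lambda$, then $\tau_{\lambda'}\ge\tau_\lambda$, and the same bound holds for the second term. Hence

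$$\int_{1/4}^{3/4}\rho(y)\,dy\ge cN\delta^3\ge c\,c_0^{-4}R.$$

For small $c_0$ this contradicts (A.10). ∎
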